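\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sxdeg}{sxdeg}

\title{Conic reformulations and lower bounds for the distributionally robust support vector machine with core sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The globalized distributionally robust chance-constrained (GDRC) support vector machine of Li, Bao and Xing is trained through a semidefinite program (SDP) with blocks of order $n+1$ for $n$ features. We determine how far these blocks can be reduced, in the worst case, without changing the classifiers that the SDP admits. As in the original SDP, the covariance matrices are positive definite, every core set contains its class mean, and the norms are $l_1$, $l_2$ or $l_\infty$. With one core set per class, the model is a second-order cone program with at most seven cones per class in every dimension. With $m$ core sets, blocks of order $\kappa$ suffice, where $\kappa=2m$ if $\gamma_1<\eps\gamma_2$ and $\kappa=m+1$ otherwise. Here $\eps$ is the risk level and $\gamma_1,\gamma_2$ are the confidence parameters of the moments. For all values of these parameters and all $n\geqslant\kappa^2+\kappa+1$, we construct an instance with $l_1$ core sets that no finite number of smaller blocks can describe. When $\gamma_1>0$, core sets that are Euclidean balls can already force blocks of order $\lfloor\min\{m,n\}/2\rfloor$.
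\end{abstract}

\section{Introduction}

The support vector machine (SVM) of Cortes and Vapnik \cite{CV} separates two classes by a hyperplane of large margin. When only the moments of the data are trusted, one can require a small error probability under every distribution with those moments. Lanckriet et al.\ \cite{MPM} and Shivaswamy et al.\ \cite{SBS} showed that such requirements lead to second-order cone programs (SOCPs), and El Ghaoui et al.\ \cite{EOO} obtained the corresponding formula for value-at-risk.

Delage and Ye \cite{DY} replaced the exact moments by confidence regions with parameters $\gamma_1$ and $\gamma_2$. In the absence of support information, Zhang et al.\ \cite{ZJS} proved that a linear chance constraint of risk level $\eps$ remains a second-order cone constraint. Its form changes at $\gamma_1=\eps\gamma_2$.

To make the classifier less conservative, Li, Bao and Xing \cite{LBX} also bound the expected distance from each class to its core sets, following their framework in \cite{LBX0}. Their globalized distributionally robust chance-constrained (GDRC) SVM is solved as a semidefinite program (SDP). For $n$ features and $m$ core sets, each class contributes $2m$ linear matrix inequalities (LMIs) of order $n+1$. Their experiments use $m=1$, and the full SDP was already too slow to be tested at $n=112$. They therefore adopt the principal component analysis (PCA) approximation of Cheng et al.\ \cite{PCA}.

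Other ways of shrinking moment SDPs are known. Jiang et al.\ \cite{ODR} bound the rank of the matrix variable by the number of LMIs and exploit this through nonconvex bilinear programs. Matrix completion gives smaller exact SDPs for several moment problems \cite{NT,PNM}. In the opposite direction, Fawzi \cite{Fawzi} proved that an LMI of order three cannot in general be replaced by second-order cones. Averkov \cite{Averkov}, Saunderson \cite{Saunderson} and Scheiderer \cite{Sch} developed this into a theory of the smallest possible block order. These lower bounds do not directly apply to GDRC SVM, because its matrices are auxiliary variables and only the feasible classifiers have to be preserved.

This paper asks which cones GDRC SVM needs. We keep the assumptions under which the SDP of \cite{LBX} is stated: positive definite covariance matrices, core sets containing the class mean, and $l_1$, $l_2$ or $l_\infty$ norms. Our results are the following.
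\begin{itemize}
\item For one core set, the SDP is equivalent to an explicit SOCP with at most seven cones per class (Theorem \ref{thm:one}). This covers the core-set configuration of all experiments in \cite{LBX}. The proof enlarges the set of feasible moments without changing the worst case. Some such step is necessary: for $\gamma_1>0$, the moment set itself needs at least $n-1$ cones (Proposition \ref{prop:count}).
\item For $m$ core sets, the SDP has an explicit equivalent with LMIs of order at most
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}2m&\text{if }\gamma_1<\eps\gamma_2,\\ m+1&\text{if }\gamma_1\geqslant\eps\gamma_2\end{cases}
\end{equation}
(Theorem \ref{thm:upper}). For all $m,\eps,\gamma_1,\gamma_2$ and $n\geqslant\kappa^2+\kappa+1$, some instance with $l_1$ core sets needs this order (Theorem \ref{thm:lower}). In particular, two core sets can rule out every exact SOCP.
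\item For $\gamma_1>0$, Euclidean balls as core sets can require order $\lfloor\min\{m,n\}/2\rfloor$ (Theorem \ref{thm:balls}). Thus, when $m\geqslant n$, the order $n+1$ in \cite{LBX} can be improved by at most a factor of about two in the worst case.
\end{itemize}
For $m\geqslant2$, these results concern the feasible set of the SDP. Its relation to the chance constraint is discussed in Section \ref{sec:model}.

Section \ref{sec:model} recalls the model and gives a geometric description of its SDP. Section \ref{sec:upper} derives the exact reformulations, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:end} gives concluding remarks.

\emph{Notations.} We write $[d]=\{1,\dots,d\}$, $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\bm A\cdot\bm B=\tr(\bm A^\top\bm B)$. The symmetric matrices of order $d$ form $\mathbb S^d$, and $\bm A^\dagger$ is the pseudoinverse. The \emph{semidefinite extension degree} $\sxdeg(T)$ of a convex set $T$ is the least $d\geqslant1$ such that $T$ is an affine image of the solution set of finitely many LMIs of order at most $d$. A set is second-order cone representable exactly when $\sxdeg(T)\leqslant2$ \cite{Averkov}.

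\section{GDRC SVM and its semidefinite program}\label{sec:model}

With labels $y_1=1$ and $y_2=-1$, the GDRC SVM minimizes $\frac12\|\bm w\|^2+C(\xi_1+\xi_2)$ over $\bm w\in\R^n$, $b\in\R$ and $\xi_1,\xi_2\geqslant0$, subject to
\[
\sup_{F\in\mathcal D_k}\mathbb P_F\{y_k(\bm w^\top\tilde{\bm x}_k+b)\leqslant1-\xi_k\}\leqslant\eps,\qquad k=1,2,
\]
where $0<\eps<1$. Fix a class with sample mean $\bm\mu$ and covariance $\bm\Sigma\succ0$, and drop the index $k$. Put
\[
\bm x=\tilde{\bm x}-\bm\mu,\qquad \bm a=y\bm w,\qquad s=y(\bm w^\top\bm\mu+b)-1+\xi .
\]
The constraint becomes
\begin{equation}\label{eq:cc}
\sup_{F\in\mathcal D}\mathbb P_F\{s+\bm a^\top\bm x\leqslant0\}\leqslant\eps ,
\end{equation}
where $\mathcal D$ consists of the distributions on $\R^n$ with
\[
E[\bm x]^\top\bm\Sigma^{-1}E[\bm x]\leqslant\gamma_1,\quad
E[\bm x\bm x^\top]\preceq\gamma_2\bm\Sigma,\quad
E\Big[\min_{j\in[m]}\theta_j\dist_j(\bm x,Y_j)\Big]\leqslant1 .
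\]
Here $\gamma_1\geqslant0$ and $\gamma_2,\theta_j>0$. The distance $\dist_j$ is taken in a norm $\|\cdot\|_{(j)}$ of type $l_1$, $l_2$ or $l_\infty$. The core sets, translated by $-\bm\mu$, are
\[
Y_j=\{\hat{\bm x}_j+\bm A_j\bm\zeta\mid\|\bm\zeta\|_{(j)}\leqslant1\},
\]
where $\bm A_j$ is any matrix with $n$ rows. The assumption that the core sets contain the mean reads $\bm 0\in Y_j$. Hence their support functions $h_j(\bm v)=\hat{\bm x}_j^\top\bm v+\|\bm A_j^\top\bm v\|_{(j)*}$ are nonnegative, where the star denotes the dual norm.

Choose a square matrix $\bm S$ with $\bm S\bm S^\top=\gamma_2\bm\Sigma$, and let $\rho=\sqrt{\gamma_1/\gamma_2}$. We list every core set twice, so that the index $m+j$ carries the same set, norm and weight as $j$. Let $\chi_i=1$ for $i\leqslant m$ and $\chi_i=0$ for $i>m$, and abbreviate
\[
\bm c_i=\bm q+\bm S^\top(\bm v_i+\chi_i\bm a),\qquad \omega_i=t+\chi_i(s-\tau)-h_i(\bm v_i).
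\]
In centered and scaled variables, the SDP of \cite[Propositions 3.1 and 3.3]{LBX} replaces \eqref{eq:cc} by
\begin{subequations}\label{eq:sdp}
\begin{align}
&t+\tr\bm\Lambda+\rho\|\bm q\|+r\leqslant\eps\tau,\label{eq:sdp-a}\\
&\begin{bmatrix}\bm\Lambda&\bm c_i/2\\ \bm c_i^\top/2&\omega_i\end{bmatrix}\succeq0,\qquad i\in[2m],\label{eq:sdp-b}\\
&\|\bm v_i\|_{(i)*}\leqslant r\theta_i,\qquad i\in[2m].\label{eq:sdp-c}
\end{align}
\end{subequations}
These constraints imply $\bm\Lambda\succeq0$ and $t,r,\tau\geqslant0$. Let $\cK$ be the cone of pairs $(\bm a,s)$ for which \eqref{eq:sdp} is solvable.

The derivation in \cite[Theorem 3.1]{LBX} applies a convex Farkas theorem to a minimum of $m$ convex functions, which need not be convex when $m\geqslant2$. We therefore make no use of the equivalence of \eqref{eq:cc} and \eqref{eq:sdp} for $m\geqslant2$. For $m=1$ we verify it in Proposition \ref{prop:cc}.

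We shall describe $\cK$ through partial moments, in the manner of \cite{BDNT}. For $\bm Z=[\bm z_1,\dots,\bm z_{2m}]\in\R^{n\times2m}$ and $\bm p\in\R^{2m}_+$, consider the conditions
\begin{subequations}\label{eq:mom}
\begin{align}
&\textstyle\sum_{i\leqslant m}p_i=\eps,\qquad\sum_{i>m}p_i=1-\eps,\label{eq:mass}\\
&\bm Z^\top\bm Z\preceq\diag(\bm p),\label{eq:second}\\
&\|\bm Z\one\|\leqslant\rho,\label{eq:mean}\\
&\textstyle\sum_i\theta_i\dist_i(\bm S\bm z_i,p_iY_i)\leqslant1.\label{eq:core}
\end{align}
\end{subequations}
By Schur complements, \eqref{eq:second} is equivalent to $\sum_{p_i>0}\bm z_i\bm z_i^\top/p_i\preceq\bm I$ together with $\bm z_i=\bm0$ whenever $p_i=0$. Let $\cU$ be the compact convex set of all vectors $\sum_{i\leqslant m}\bm S\bm z_i$ obtained from solutions of \eqref{eq:mom}.

\begin{proposition}\label{prop:dual}
$\cK=\{(\bm a,s)\mid\eps s+\bm a^\top\bm u\geqslant0\text{ for all }\bm u\in\cU\}$.
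\end{proposition}

\begin{proof}
Write $\min_{\bm u\in\cU}\bm a^\top\bm u$ as a convex program on the domain
\[
\begin{bmatrix}\bm X_i&\bm z_i\\ \bm z_i^\top&p_i\end{bmatrix}\succeq0,\qquad
\bm y_i\in p_iY_i,\qquad \bm d_i\in\R^n,\qquad\|\bar{\bm z}\|\leqslant\rho .
\]
Its constraints are the five kinds of equations and the one inequality that appear in the Lagrangian
\begin{align*}
&\sum_i\chi_i\bm a^\top\bm S\bm z_i+t\Big(\sum_ip_i-1\Big)+(s-\tau)\Big(\sum_i\chi_ip_i-\eps\Big)+\bm\Lambda\cdot\Big(\sum_i\bm X_i-\bm I\Big)\\
&\quad+\bm q^\top(\bm Z\one-\bar{\bm z})+\sum_i\bm v_i^\top(\bm S\bm z_i-\bm y_i-\bm d_i)+r\Big(\sum_i\theta_i\|\bm d_i\|_{(i)}-1\Big).
\end{align*}
The infimum over the domain is finite exactly when \eqref{eq:sdp-b} and \eqref{eq:sdp-c} hold. It then equals $-\eps s+\eps\tau-t-\tr\bm\Lambda-\rho\|\bm q\|-r$.

Take $\bm p>\bm0$ satisfying \eqref{eq:mass}, $\bm X_i=\bm I/(2m)$, $\bm z_i=\bar{\bm z}=\bm0$, and $\bm y_i=-\bm d_i$ close to $\bm0$ in the relative interior of $p_iY_i$. This feasible point is in the relative interior of the domain and satisfies the inequality strictly. Strong duality therefore holds with dual attainment \cite[Theorem 28.2]{Rock}. So the minimum is at least $-\eps s$ exactly when \eqref{eq:sdp} is solvable.
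\end{proof}

The feasible set of the two-class SDP in the variables $(\bm w,b,\xi_1,\xi_2)$ maps affinely onto the cone $\cK$ of either class, since the other class can always be satisfied by a large slack. Lower bounds on $\sxdeg(\cK)$ thus apply to the whole model.

\section{Exact reformulations of GDRC SVM}\label{sec:upper}

\subsection{SOCP reformulation for one core set}

Let $m=1$, and write $Y,h,\theta,\|\cdot\|_*$ for the data of the core set.

\begin{theorem}\label{thm:one}
Let $m=1$ and $\nu=\sqrt{\max\{1-\rho^2,0\}}$. Then $(\bm a,s)\in\cK$ if and only if there are $\bm q,\bm v_1,\bm v_2\in\R^n$ and $\lambda\geqslant0$ such that
\begin{equation}\label{eq:socp}
\begin{aligned}
\eps s+\nu\lambda\geqslant{}&\sqrt{\eps}\left\|\begin{bmatrix}\lambda\\ \bm q+\bm S^\top(\bm a+\bm v_1)\end{bmatrix}\right\|
+\sqrt{1-\eps}\left\|\begin{bmatrix}\lambda\\ \bm q+\bm S^\top\bm v_2\end{bmatrix}\right\|+\rho\|\bm q\|\\
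&+\eps h(\bm v_1)+(1-\eps)h(\bm v_2)+\theta^{-1}\max\{\|\bm v_1\|_*,\|\bm v_2\|_*\}.
\end{aligned}
\end{equation}
Besides linear constraints, this uses seven second-order cones for the $l_2$ norm and three for the $l_1$ and $l_\infty$ norms.
\end{theorem}

\begin{proof}
Here $\bm p=(\eps,1-\eps)$. We first show that $\cU$ is unchanged when \eqref{eq:second} is replaced by
\begin{equation}\label{eq:triangle}
\sqrt{p_1-\|\bm z_1\|^2}+\sqrt{p_2-\|\bm z_2\|^2}\geqslant\nu ,
\end{equation}
with both radicands required to be nonnegative. Put $\bm R=\diag(\bm p)-\bm Z^\top\bm Z$. The radicands are $R_{11}$ and $R_{22}$, and
\begin{equation}\label{eq:R}
R_{11}+2R_{12}+R_{22}=1-\|\bm z_1+\bm z_2\|^2 .
\end{equation}
If \eqref{eq:mom} holds, then $R_{12}\leqslant\sqrt{R_{11}R_{22}}$, so \eqref{eq:R} and \eqref{eq:mean} give \eqref{eq:triangle}.

Conversely, suppose that \eqref{eq:mean}, \eqref{eq:core} and \eqref{eq:triangle} hold. Let $\vartheta$ be the smallest number in $[0,1]$ with $\|\bm z_1+\vartheta\bm z_2\|\leqslant\rho$, and replace $\bm z_2$ by $\vartheta\bm z_2$. This preserves \eqref{eq:triangle}. It also preserves \eqref{eq:core}, because the distance to $p_2Y$ is convex and vanishes at $\bm0$.

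If $\vartheta=0$, the new matrix $\bm R$ is diagonal and positive semidefinite. If $\vartheta>0$, then $\rho<\|\bm z_1\|<1$, and minimality gives, for the new $\bm z_2$,
\[
\|\bm z_1+\bm z_2\|=\rho,\qquad(\bm z_1+\bm z_2)^\top\bm z_2\leqslant0 .
\]
The equation, together with \eqref{eq:triangle} and \eqref{eq:R}, yields $R_{12}\leqslant\sqrt{R_{11}R_{22}}$. The inequality yields $R_{12}=-\bm z_1^\top\bm z_2\geqslant0$. Hence $\bm R\succeq0$ in both cases. As $\bm z_1$ was not changed, $\bm S\bm z_1\in\cU$.

It remains to dualize. Express \eqref{eq:triangle} by the domain conditions $\alpha_i^2+\|\bm z_i\|^2\leqslant p_i$ and the constraint $\alpha_1+\alpha_2\geqslant\nu$, with multiplier $\lambda\geqslant0$. Treat \eqref{eq:mean} and \eqref{eq:core} as in Proposition \ref{prop:dual}. The dual function of $\min_{\bm u\in\cU}\bm a^\top\bm u$ is
\[
\nu\lambda-\sum_{i=1}^2\Big(\sqrt{p_i}\sqrt{\lambda^2+\|\bm c_i\|^2}+p_ih(\bm v_i)\Big)-\rho\|\bm q\|-r
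\]
on the set where \eqref{eq:sdp-c} holds. The constraint qualification holds as before, with $\bm z_i=\bm0$ and $\alpha_i$ slightly below $\sqrt{p_i}$, since $\sqrt{p_1}+\sqrt{p_2}>1\geqslant\nu$. Eliminating $r$ and applying Proposition \ref{prop:dual} gives \eqref{eq:socp}.
\end{proof}

The next statement is essentially the case $m=1$ of \cite[Theorem 3.1]{LBX}. We include a short proof.

\begin{proposition}\label{prop:cc}
For $m=1$ and $(\bm a,s)\neq(\bm0,0)$, the chance constraint \eqref{eq:cc} holds if and only if \eqref{eq:socp} is solvable.
\end{proposition}

\begin{proof}
Suppose $(\bm a,s)\notin\cK$. By Proposition \ref{prop:dual}, some two-point distribution in $\mathcal D$ puts mass $\eps$ at a point $\bm x_1$ with $s+\bm a^\top\bm x_1<0$. Mix it with a small point mass at $\bm0$, and merge that mass with the atom at $\bm x_1$ at their barycenter. The result lies in $\mathcal D$ by Jensen's inequality, and it violates \eqref{eq:cc}.

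Suppose $(\bm a,s)\in\cK$. If $\bm a=\bm0$, then $s>0$ and \eqref{eq:cc} holds. Otherwise choose $\bm x_1$ with $s+\bm a^\top\bm x_1<0$. A distribution $F'$ with small equal masses at $\pm\bm x_1$ and the rest at $\bm0$ belongs to $\mathcal D$. If some $F\in\mathcal D$ violated \eqref{eq:cc}, a mixture of $F$ with a little of $F'$ would split as $F_1+F_2$, where $F_1$ has mass $\eps$ and $\int(s+\bm a^\top\bm x)\,dF_1<0$. By Jensen's inequality, $\bm z_i=\bm S^{-1}\int\bm x\,dF_i$ would solve \eqref{eq:mom}, contradicting Proposition \ref{prop:dual}.
\end{proof}

A dimension-independent number of cones cannot be obtained by representing the two moment constraints themselves.

\begin{proposition}\label{prop:count}
Let $\rho>0$ and $\bm p=(\eps,1-\eps)$. Suppose that the set of $\bm Z\in\R^{n\times2}$ satisfying \eqref{eq:second} and \eqref{eq:mean} is a linear image of a set defined by finitely many linear inequalities and $N$ second-order cone constraints of arbitrary dimensions. Then $N\geqslant n-1$.
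\end{proposition}

\begin{proof}
After scaling the columns, the set is $M=\{\bm Z\mid\bm Z^\top\bm Z\preceq\bm I,\ \|\bm Z\bm v_0\|\leqslant\rho\}$, where $\bm v_0=(\sqrt{\eps},\sqrt{1-\eps})$. Take unit vectors $\bm x\in\R^n$ and $\bm v\in\R^2$ with $|\bm v^\top\bm v_0|<\rho$, and a unit vector $\bm v_\perp\perp\bm v$. The function $\ell(\bm Z)=1-\bm x^\top\bm Z\bm v$ is nonnegative on $M$. It vanishes at $\bm x\bm v^\top+\bm y\bm v_\perp^\top\in M$ for all small $\bm y\perp\bm x$, so it exposes a face of dimension at least $n-1$.

Let $\pi$ be the projection from the lifted set. A cone constraint that is strict at no feasible point confines its argument to a ray and can be replaced by linear constraints. We may therefore assume that all cone constraints are strict at one feasible point. By conic duality, $\ell\circ\pi$ is a sum of inner products of the constraint maps with dual feasible multipliers.

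Let $L$ be the common kernel of the linear parts of the constraint maps with nonzero multipliers. The linear part of $\ell$ vanishes on $\pi(L)$. Over the exposed face, each of these linear inequalities is tight, and each of these cone arguments lies on a fixed line. Thus $n-1\leqslant N+\dim\pi(L)$.

Only finitely many subspaces $L$ can occur. Since finitely many nonzero bilinear forms are simultaneously nonzero on a dense set, we can choose $(\bm x,\bm v)$ so that $\bm x\bm v^\top$ is orthogonal to none of the nonzero spaces $\pi(L)$. For this choice $\pi(L)=\{\bm0\}$.
\end{proof}

\subsection{Reformulation for several core sets}

We first exchange the roles of the features and the core sets. This is an instance of positive semidefinite completion \cite{GJSW}.

\begin{lemma}\label{lem:swap}
Let $\bm C\in\R^{n\times K}$ have columns $\bm c_i$ and rows $\bar{\bm c}_l^\top$, and let $\omega_1,\dots,\omega_K,\sigma\in\R$. There is a matrix $\bm\Lambda$ with $\tr\bm\Lambda\leqslant\sigma$ that satisfies the LMIs in \eqref{eq:sdp-b} for $i\in[K]$ if and only if there are $\bm V\in\mathbb S^K$ and $\bm\lambda\in\R^n$ with
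\begin{equation}\label{eq:swap}
\one^\top\bm\lambda\leqslant\sigma,\qquad V_{ii}\leqslant\omega_i\quad(i\in[K]),\qquad
\begin{bmatrix}\lambda_l&\bar{\bm c}_l^\top/2\\ \bar{\bm c}_l/2&\bm V\end{bmatrix}\succeq0\quad(l\in[n]).
\end{equation}
\end{lemma}

\begin{proof}
Given $\bm\Lambda$, put $\bm V=\bm C^\top\bm\Lambda^\dagger\bm C/4$. Schur complements give $V_{ii}\leqslant\omega_i$ and
$\left[\begin{smallmatrix}\bm\Lambda&\bm C/2\\ \bm C^\top/2&\bm V\end{smallmatrix}\right]\succeq0$, so we may take $\lambda_l=\Lambda_{ll}$. The converse is symmetric, with $\bm\Lambda=\bm C\bm V^\dagger\bm C^\top/4$.
\end{proof}

With $K=2m$, the lemma gives blocks of order $2m+1$. Its $l$th LMI says that
\[
f_l(\bm x)=\lambda_l+\bar{\bm c}_l^\top\bm x+\bm x^\top\bm V\bm x
\]
is nonnegative on $\R^K$. We show that, when $\gamma_1<\eps\gamma_2$, it suffices to test this on a few parallel hyperplanes. Let
\[
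\delta=\sqrt{1-\eps},\qquad J=\left\lceil\frac{\ln(1+\sqrt n)}{\ln(1+\delta)}\right\rceil,\qquad
\mathcal G=\left\{\pm\frac{(1+\delta)^j-1}{\sqrt n}\ \middle|\ j=0,\dots,J\right\}.
\]

\begin{theorem}\label{thm:upper}
The cone $\cK$ has the following exact descriptions.
\begin{enumerate}
\item[(i)] If $\gamma_1\geqslant\eps\gamma_2$, set $t=0$ and $\bm q=\bm0$. Impose \eqref{eq:sdp-c} for $i\in[m]$, and impose \eqref{eq:swap} with $K=m$ and $\sigma=\eps\tau-r$. This uses $n$ LMIs of order $m+1$.
\item[(ii)] If $\gamma_1<\eps\gamma_2$, take $K=2m$ and impose \eqref{eq:sdp-c} together with
\begin{equation}\label{eq:grid}
\begin{aligned}
&t+\one^\top\bm\lambda+\rho\|\bm q\|+r\leqslant\eps\tau,\qquad\bm V\succeq0,\qquad V_{ii}\leqslant\omega_i\quad(i\in[2m]),\\
&f_l\geqslant0\text{ on }\{\bm x\mid\one^\top\bm x=\beta\}\qquad(l\in[n],\ \beta\in\mathcal G).
\end{aligned}
\end{equation}
This uses $n(2J+1)+1$ LMIs of order $2m$.
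\end{enumerate}
The remaining constraints are second-order cone representable. Hence $\sxdeg(\cK)\leqslant\kappa$.
\end{theorem}

\begin{proof}
(i) Take a solution of \eqref{eq:sdp}. If $\bm q\neq\bm0$, add the positive semidefinite matrix
\[
\frac12\begin{bmatrix}\sqrt\eps\,\bm q\bm q^\top/\|\bm q\|&-\bm q\\-\bm q^\top&\|\bm q\|/\sqrt\eps\end{bmatrix}
\]
to each of the first $m$ blocks. In either case, these blocks now have the form \eqref{eq:sdp-b} with $\bm q'=\bm0$, $t'=0$, $\tau'=\tau-t-\|\bm q\|/(2\sqrt\eps)$ and a common matrix $\bm\Lambda'$. Since $\rho\geqslant\sqrt\eps$ and $t\geqslant0$,
\[
\tr\bm\Lambda'+r\leqslant\eps\tau-t-\rho\|\bm q\|+\tfrac12\sqrt\eps\|\bm q\|\leqslant\eps\tau' .
\]
Conversely, when $t=0$ and $\bm q=\bm0$, the constraints with $i>m$ are satisfied by $\bm v_i=\bm0$. Lemma \ref{lem:swap} now gives (i).

(ii) Nonnegativity of a quadratic function on an affine space of dimension $2m-1$ is an LMI of order $2m$ in its coefficients. By Lemma \ref{lem:swap}, every solution of \eqref{eq:sdp} gives a solution of \eqref{eq:grid}.

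For the converse, take a solution of \eqref{eq:sdp-c} and \eqref{eq:grid}. Let $\bm g$ minimize $\bm x^\top\bm V\bm x$ subject to $\one^\top\bm x=1$, and let $\alpha\geqslant0$ be the minimum. Then $\bm V'=\bm V-\alpha\one\one^\top\succeq0$ and $\bm V'\bm g=\bm0$. Put $\bm\phi=\bm C\bm g$. The function
\[
\lambda_l+(\bar{\bm c}_l-\phi_l\one)^\top\bm x+\bm x^\top\bm V'\bm x
=f_l(\bm x)-\phi_l\one^\top\bm x-\alpha(\one^\top\bm x)^2
\]
is invariant under translation along $\bm g$. Its infimum $o_l$ over $\R^{2m}$ therefore equals its infimum over each hyperplane $\one^\top\bm x=\beta$. In particular, $o_l$ is finite and
\begin{equation}\label{eq:onedim}
o_l+\phi_l\beta+\alpha\beta^2\geqslant0\qquad(\beta\in\mathcal G).
\end{equation}
Set $\bm\lambda'=\bm\lambda-\bm o$, $\bm q'=\bm q-\bm\phi$ and $t'=t-\alpha$. Together with $\bm V'$, these satisfy the diagonal conditions and all LMIs in \eqref{eq:swap}. The left side of the first inequality in \eqref{eq:grid} increases by at most
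\begin{equation}\label{eq:increase}
-\alpha-\one^\top\bm o+\rho\|\bm\phi\| .
\end{equation}

To bound this quantity, let $\psi$ be the piecewise linear interpolant of $\beta^2$ on $\mathcal G$. It is defined on all of $[-1,1]$. A point $\beta$ of this interval lies in a grid interval of length at most $\delta(|\beta|+n^{-1/2})$, so
\[
\psi(\beta)\leqslant\beta^2+\tfrac14\delta^2(|\beta|+n^{-1/2})^2\leqslant\beta^2+\tfrac12\delta^2(\beta^2+1/n).
\]
Choose $\bm\beta\in\R^n$ with $\|\bm\beta\|\leqslant\rho$ and $\bm\phi^\top\bm\beta=-\rho\|\bm\phi\|$. Then $\sum_l\psi(\beta_l)\leqslant\eps+\delta^2=1$. Interpolating \eqref{eq:onedim} at $\beta_l$ and summing over $l$ gives $\one^\top\bm o-\rho\|\bm\phi\|+\alpha\geqslant0$. Thus \eqref{eq:increase} is nonpositive, and Lemma \ref{lem:swap} yields a solution of \eqref{eq:sdp}.
\end{proof}

\subsection{Comparison with the PCA approximation}

The PCA model also has small blocks, but it changes the feasible set. Its error can exceed the bound stated in \cite[Proposition 3.4]{LBX}. Take $n=2$, $C=16$, $\eps=1/20$ and $\gamma_1=\gamma_2=\theta=1$. Let class $k$ have mean $\bm\mu_k=y_k(0,2)$, covariance $\diag(2,1)$, and one core set, the Euclidean ball of radius $2$ about $\bm\mu_k$.

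For class $k$ we have $-\eps\bm\mu_k\in\cU$, with $\bm z_2=\bm0$. Proposition \ref{prop:dual} then gives $y_kb\geqslant1-\xi_k$. Hence $\xi_1+\xi_2\geqslant2$, and the full SDP has value $32$.

With one principal component, $\bm w=(0,\frac12)$ is feasible with all other variables zero. The PCA constraints still imply $s\geqslant\tau-t\geqslant0$ for both classes, and so $4w_2\geqslant2-\xi_1-\xi_2$. This solution is therefore optimal, with value $1/8$. The gap is $31.875$, whereas the stated bound equals $\frac C2(\frac12+\frac12)=8$. The proof of that bound enlarges $\bm\Lambda$ without restoring \eqref{eq:sdp-a}.

\section{Lower bounds on the block order}\label{sec:lower}

For a convex set $T$, let $\mathcal P_T$ be the cone of affine functions that are nonnegative on $T$. We use four known facts, numbered as in the arXiv versions of the sources.
\begin{enumerate}
\item[(F1)] Affine images and preimages do not increase $\sxdeg$ \cite[Lemma 1.4]{Sch}.
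\item[(F2)] $\sxdeg(\mathcal P_T)\leqslant\sxdeg(T)$ \cite[Corollary 1.9]{Sch}.
\item[(F3)] If $T$ is closed and $\sxdeg(T)\leqslant d$, there are finitely many semialgebraic maps $\bm f_i:T\to\R^d$ such that every $\ell\in\mathcal P_T$ equals $\sum_i\bm f_i^\top\bm B_i\bm f_i$ on $T$, for some constant matrices $\bm B_i\succeq0$ \cite[Remark 2.12]{Sch}. This is a form of the factorization theorem of \cite{GPT}.
\item[(F4)] The cone of univariate sums of squares of degree at most $2d$ has $\sxdeg$ equal to $d+1$ \cite[Corollary 4]{Averkov}.
\end{enumerate}
By Proposition \ref{prop:dual} and separation, $\bm u\in\cU$ exactly when $(\bm a,s)\mapsto\eps s+\bm a^\top\bm u$ belongs to $\mathcal P_{\cK}$. Hence
\begin{equation}\label{eq:transfer}
\sxdeg(T)\leqslant\sxdeg(\cK)\quad\text{for every affine preimage $T$ of $\cU$.}
\end{equation}
In both constructions below, $\bm\Sigma=\bm I/\gamma_2$ and $\bm S=\bm I$.

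\subsection{An obstruction based on Hessians}

A point of $\cU$ records only the sum of the first $m$ columns of $\bm Z$. To recover individual vectors from such a sum, we attach to each vector a small copy of itself in separate coordinates. For $d\geqslant1$, $\eta>0$ and $l\in[d]$, define the linear map
\[
\Phi_l:\R^{d+1}\times\R\to\R^{d+1}\oplus(\R^{d+2})^d,\qquad
\Phi_l(\bm x,\sigma)=\big(\bm x;\ \bm0,\dots,\eta(\bm x,\sigma),\dots,\bm0\big),
\]
where the copy occupies the $l$th of the $d$ slots. These maps are injective and their ranges are linearly independent. For $\bm X=[\bm x_1,\dots,\bm x_d]\in\R^{(d+1)\times d}$, let $\bm\Gamma(\bm X)$ have columns $\bm g_l=\Phi_l(\bm x_l,1)$.

The copies add curvature to the second-moment constraint. We therefore examine Hessians of supporting functions instead of the neighborly configurations used in \cite{Fawzi,Averkov,Saunderson}. The last step of the proof is a separation from the matrices of factor width at most $d-1$, in the sense of \cite{Boman}.

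\begin{lemma}\label{lem:hessian}
Let $\bm G\in\mathbb S^d$ be positive definite. For all sufficiently small $\eta>0$, the set $T=\{\bm X\mid\bm\Gamma(\bm X)^\top\bm\Gamma(\bm X)\preceq\bm G\}$ has $\sxdeg(T)\geqslant d+1$.
\end{lemma}

\begin{proof}
Let $\tilde{\bm G}$ agree with $\bm G$ off the diagonal and have diagonal entries $(G_{ll}-\eta^2)/(1+\eta^2)$. Choose $\eta$ so that $\tilde{\bm G}\succ0$ and $\eta^2<1/d$. For $\bm r\in\R^d$ near $\bm0$, let $\bm R(\bm r)$ be the upper triangular Cholesky factor with $\bm R^\top\bm R=\tilde{\bm G}-\bm r\bm r^\top$, and put
\[
\bm X(\bm r)=\begin{bmatrix}\bm R(\bm r)\\ \bm r^\top\end{bmatrix},\qquad\bm\Gamma(\bm r)=\bm\Gamma(\bm X(\bm r)).
\]
These maps are smooth and semialgebraic, and $\bm\Gamma(\bm r)^\top\bm\Gamma(\bm r)=\bm G$. The column $\bm g_l(\bm r)$ depends only on $r_1,\dots,r_l$.

Let $\bm M(\bm r)$ be the Gram matrix of the vectors $\partial\bm g_l/\partial r_l$, $l\in[d]$. Since $\bm R$ is even, $\bm M(\bm0)=\one\one^\top+\eta^2\bm I$. The matrix $\bm Q=(d-1)\bm I-\one\one^\top$ satisfies
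\[
\bm Q\cdot\bm M(\bm0)=-d+\eta^2d(d-2)<0 .
\]
Restrict $\bm r$ to a ball about $\bm0$ on which $\bm Q\cdot\bm M(\bm r)<0$.

Assume $\sxdeg(T)\leqslant d$, and regard the maps $\bm f_i$ of (F3) as functions of $\bm r$. A semialgebraic function is $C^2$ on a dense open set. Hence there is a nonempty open set on which each $\bm f_i$ is $C^2$ and is either identically zero or nowhere zero. Discard the zero maps and fix a point $\bm r_0$ of this set. The quotient of $\R^d$ by the line through $\bm f_i(\bm r_0)$ has dimension $d-1$. So there is $\bm n_i\neq\bm0$ such that $D\bm f_i(\bm r_0)\bm n_i$ is a multiple of $\bm f_i(\bm r_0)$.

For $\bm v\in\R^d$, consider the affine function
\[
\ell_{\bm v}(\bm X)=\bm v^\top\bm G\bm v-\bm v^\top\bm\Gamma(\bm r_0)^\top\bm\Gamma(\bm X)\bm v .
\]
It is nonnegative on $T$ by the Cauchy--Schwarz inequality, and
\[
\ell_{\bm v}(\bm X(\bm r))=\tfrac12\|(\bm\Gamma(\bm r)-\bm\Gamma(\bm r_0))\bm v\|^2 .
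\]
Its Hessian $\bm H$ at $\bm r_0$ is therefore the Gram matrix of the vectors $\sum_{l\geqslant j}v_l\,\partial\bm g_l/\partial r_j$, $j\in[d]$. Since $\ell_{\bm v}$ vanishes at $\bm X(\bm r_0)$, its representation in (F3) has $\bm B_i\bm f_i(\bm r_0)=\bm0$. Differentiating that representation twice gives
\[
\bm H=\sum_i\bm H_i,\qquad\bm H_i=2D\bm f_i(\bm r_0)^\top\bm B_iD\bm f_i(\bm r_0)\succeq0,\qquad\bm H_i\bm n_i=\bm0 .
\]

Now take $\bm v=(\delta,\delta^2,\dots,\delta^d)$ and $\bm\Delta=\diag(\bm v)$, and let $\delta\downarrow0$. Then $\bm\Delta^{-1}\bm H\bm\Delta^{-1}\to\bm M(\bm r_0)$. The positive semidefinite summands $\bm\Delta^{-1}\bm H_i\bm\Delta^{-1}$ are thus bounded, and along a subsequence they converge to matrices $\bm M_i\succeq0$. The $i$th summand annihilates $\bm\Delta\bm n_i/\|\bm\Delta\bm n_i\|$, which tends to a coordinate vector up to sign. So each $\bm M_i$ has a zero row and column.

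By the Cauchy--Schwarz inequality, $\bm Q$ is positive semidefinite on every coordinate hyperplane. Hence $\bm Q\cdot\bm M(\bm r_0)=\sum_i\bm Q\cdot\bm M_i\geqslant0$, a contradiction.
\end{proof}

\subsection{Optimal order for polyhedral core sets}

\begin{theorem}\label{thm:lower}
Let $m\geqslant1$, $0<\eps<1$, $\gamma_1\geqslant0$ and $\gamma_2>0$, and define $\kappa$ by \eqref{eq:kappa}. For every $n\geqslant\kappa^2+\kappa+1$, there is an instance with $m$ core sets, all containing the mean and all using the $l_1$ norm, such that $\sxdeg(\cK)=\kappa$.
\end{theorem}

\begin{proof}
Put $d=\kappa-1$. By Theorem \ref{thm:upper} and \eqref{eq:transfer}, it suffices to realize a set $T$ from Lemma \ref{lem:hessian} as an affine preimage of $\cU$. The maps $\Phi_l$ use $\kappa^2+\kappa-1$ coordinates. Let $\bm e_0$ and $\bm e_*$ be two further coordinate vectors.

\emph{Case 1: $\rho^2<\eps$, so $d=2m-1$.} Consider the path whose vertices, in order, are $1,m+1,2,m+2,\dots,m,2m$, and number its edges $1,\dots,d$ in the same order. Let $E_i$ be the set of edges at vertex $i$. Both $E_1,\dots,E_m$ and $E_{m+1},\dots,E_{2m}$ partition $[d]$, and $E_1=\{1\}$. Define $\bm N\in\R^{d\times2m}$ by $N_{li}=2\chi_i-1$ for $l\in E_i$ and $N_{li}=0$ otherwise. This matrix has rank $d$, and $\bm N\one=\bm0$.

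Choose positive numbers $\pi_1,\dots,\pi_d$ with sum $1$ and $\eps\pi_1>\rho^2$. Put
\[
\bar p_i=\eps\sum_{l\in E_i}\pi_l\quad(i\leqslant m),\qquad
\bar p_i=(1-\eps)\sum_{l\in E_i}\pi_l\quad(i>m).
\]
Choose $\alpha>\rho$ with $\alpha^2/\bar p_1+(\alpha-\rho)^2/\bar p_{m+1}<1$. Let $\bm k\in\R^{2m}$ have entries $k_1=\alpha$, $k_{m+1}=\rho-\alpha$ and zeros elsewhere. Then
\[
\bm H=\diag(\bar{\bm p})-\bm k\bm k^\top\succ0,\qquad\bm G=(\bm N\bm H^{-1}\bm N^\top)^{-1}\succ0 .
\]
Fix $\eta$ and $T$ as in Lemma \ref{lem:hessian} for this $\bm G$. Let $B\subset\R^{d+1}$ be a cube that contains all columns of all matrices in $T$. Define the polytopes
\begin{gather*}
F_i=\Big\{\bar p_i^{-1}\sum_lN_{li}\Phi_l(\bm x_l,1)\ \Big|\ \bm x_1,\dots,\bm x_d\in B\Big\},\\
P_j=\conv(\{\bm0\}\cup F_j\cup F_{m+j}),\qquad Y_j=\conv\big(P_j\cup(2\bm e_*-P_j)\big),
\end{gather*}
and put $P_{m+j}=P_j$. Each $Y_j$ is an $l_1$ core set containing $\bm0$: its center is $\bm e_*$, and the columns of $\bm A_j$ are the vertices of $P_j-\bm e_*$. Set $\theta_1=1/(2\alpha-\rho)$ and $\theta_j=2\theta_1$ for $2\leqslant j\leqslant m$. We claim that
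\begin{equation}\label{eq:slice}
\alpha\bm e_0+\bm\Gamma(\bm X)\one\in\cU\quad\Longleftrightarrow\quad\bm X\in T .
\end{equation}

Suppose that the left side is witnessed by $(\bm Z,\bm p)$. The numbers $\bm e_0^\top\bm z_i$ sum to $\alpha$ over $i\leqslant m$. By \eqref{eq:mean}, they sum to at most $\rho-\alpha$ over $i>m$. All core sets are orthogonal to $\bm e_0$, so
\begin{equation}\label{eq:chain}
1\geqslant\sum_i\theta_i\dist_i(\bm z_i,p_iY_i)\geqslant\sum_i\theta_i|\bm e_0^\top\bm z_i|\geqslant\theta_1\sum_i|\bm e_0^\top\bm z_i|\geqslant1 .
\end{equation}
Equality throughout forces $\bm z_i=k_i\bm e_0+\bm y_i$ with $\bm y_i\in p_iY_i$. Since $\one^\top\bm k=\rho$, condition \eqref{eq:mean} now gives
\begin{equation}\label{eq:sums}
\sum_{i\leqslant m}\bm y_i=\bm\Gamma(\bm X)\one=-\sum_{i>m}\bm y_i .
\end{equation}
The $\bm e_*$-coordinate is nonnegative on $Y_i$ and vanishes there exactly on $P_i$. Hence $\bm y_i\in p_iP_i$.

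On the sum of the ranges of the $\Phi_l$, define the linear function
\[
\psi\Big(\sum_l\Phi_l(\bm x_l,\sigma_l)\Big)=\sum_l\pi_l\sigma_l .
\]
Its maximum on $P_j$ is $1/\eps$, attained exactly on $F_j$. Its minimum is $-1/(1-\eps)$, attained exactly on $F_{m+j}$. Since $\psi(\bm\Gamma(\bm X)\one)=1$, equations \eqref{eq:sums} and \eqref{eq:mass} imply $\bm y_i\in p_iF_i$ for every $i$.

Each slot $l$ occurs in exactly one term of each sum in \eqref{eq:sums}. Comparing the slots therefore gives
\begin{equation}\label{eq:forced}
\bm p=\bar{\bm p},\qquad\bm Z=\bm\Gamma(\bm X)\bm N+\bm e_0\bm k^\top .
\end{equation}
For this pair, with $\bm\Gamma=\bm\Gamma(\bm X)$, condition \eqref{eq:second} reads
\[
\bm N^\top\bm\Gamma^\top\bm\Gamma\bm N\preceq\bm H
\quad\Longleftrightarrow\quad\bm\Gamma\bm N\bm H^{-1}\bm N^\top\bm\Gamma^\top\preceq\bm I
\quad\Longleftrightarrow\quad\bm\Gamma^\top\bm\Gamma\preceq\bm G .
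\]
Thus $\bm X\in T$. Conversely, for $\bm X\in T$, the pair \eqref{eq:forced} satisfies \eqref{eq:mass} and \eqref{eq:second}. It has $\bm Z\one=\rho\bm e_0$ and satisfies \eqref{eq:core} with equality. This proves \eqref{eq:slice}.

\emph{Case 2: $\rho^2\geqslant\eps$, so $d=m$.} Use the same construction on the indices $i\leqslant m$ only. Take $\bm N=\bm I$, $\pi_l=1/m$ and $\bar p_i=\eps/m$. Choose $0<\alpha<\sqrt{\eps/m}$, and let $\bm k=(\alpha,0,\dots,0)\in\R^m$, so that $\bm G=\bm H\succ0$. Put $P_j=\conv(\{\bm0\}\cup F_j)$, $\theta_1=1/\alpha$, and $\theta_j=2\theta_1$ for $2\leqslant j\leqslant m$.

If the left side of \eqref{eq:slice} holds, then \eqref{eq:chain} again gives $\bm z_i=k_i\bm e_0+\bm y_i$ with $\bm y_i\in p_iY_i$ for $i\leqslant m$. The first equation in \eqref{eq:sums} follows. The arguments with $\bm e_*$ and $\psi$ then give \eqref{eq:forced} for the first $m$ masses and columns. The leading $m\times m$ submatrix of \eqref{eq:second} yields $\bm X\in T$.

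Conversely, given $\bm X\in T$, complete these columns by $\bm z_i=\bm0$ and $p_i=(1-\eps)/m$ for $i>m$. Then $\|\bm Z\one\|^2\leqslant\sum_{i\leqslant m}\bar p_i=\eps\leqslant\rho^2$, and the other conditions in \eqref{eq:mom} hold as before.
\end{proof}

\subsection{Lower bound for Euclidean core sets}

The preceding construction uses polytopes and a dimension quadratic in $m$. Linear growth of the block order also occurs when $n=m$, for core sets of the shape used in the experiments of \cite{LBX}: the norm is Euclidean and $\bm A_j$ is a multiple of $\bm\Sigma^{1/2}$.

\begin{theorem}\label{thm:balls}
Let $m,n\geqslant1$, $0<\eps<1$ and $\gamma_1,\gamma_2>0$. There is an instance with Euclidean distances, whose $m$ core sets are Euclidean balls containing the mean in their interiors, such that
\[
\sxdeg(\cK)\geqslant\lfloor\min\{m,n\}/2\rfloor .
\]
\end{theorem}

\begin{proof}
Write $d+1=\lfloor\min\{m,n\}/2\rfloor$. We may assume $d\geqslant1$. Repeating a core set and its weight does not change $\cK$, so it suffices to use $2d+2$ balls. Regard $\R^{2d+1}$, with coordinates indexed by $l=0,\dots,2d$, as a subspace of $\R^n$. Let $\bm e$ be a unit vector orthogonal to it, and define
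\[
L=\Big\{\Big((-1)^l\tbinom{2d}{l}f(l)\Big)_{l=0}^{2d}\ \Big|\ f\text{ a real polynomial of degree at most }d\Big\}.
\]
A finite difference of order $2d$ annihilates these polynomials, so $L\perp\one$. Let $\bm\Pi$ be the orthogonal projector of $\R^{2d+1}$ onto $L$. For a small $\delta>0$, let $\bm g_0,\dots,\bm g_{2d}$ be the columns of $(\bm I+\bm\Pi)/(2\delta)$. They are linearly independent.

Put $\bm x_*=\delta\bm e$ and $\bm x_l=\delta\bm e+\bm g_l$. For each of these points $\bm x$, take as a core set the ball of radius $R$ centered at $\bm x-R\bm e$. For large $R$, all these balls contain $\bm0$ in their interiors. On each ball, the $\bm e$-coordinate has maximum $\delta$, attained only at the corresponding point $\bm x$. Give the ball of $\bm x_*$ the weight $1/\delta$ and all others the weight $2/\delta$. Define
\[
\bm u(\bm\sigma)=(1+\eps)\delta\bm e+\sum_l\sigma_l\bm g_l,\qquad
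T=\{\bm\sigma\mid\bm u(\bm\sigma)\in\cU\},\qquad\bm\sigma^0=\delta^2\one .
\]

Suppose that $(\bm Z,\bm p)$ witnesses $\bm\sigma\in T$, and label the first $2d+2$ columns by $*,0,\dots,2d$. Their $\bm e$-coordinates sum to at most $\eps\delta$ plus their total distance from the sets $p_iY_i$. By \eqref{eq:core}, that distance is at most $\delta$. Both bounds must be attained, which forces $\bm z_l=p_l\bm x_l$ and $\bm z_*=(p_*+1)\delta\bm e$. Independence gives $p_l=\sigma_l$ and $p_*=\eps-\one^\top\bm\sigma$. Thus \eqref{eq:second} implies
\begin{equation}\label{eq:Psi}
\bm\Psi(\bm\sigma):=\sum_l\sigma_l\bm x_l\bm x_l^\top+\frac{\delta^2(p_*+1)^2}{p_*}\bm e\bm e^\top\preceq\bm I .
\end{equation}
We have $\bm u(\bm\sigma^0)=(1+\eps)\delta\bm e+\delta\one/2$. For small $\delta$ and $\bm\sigma$ near $\bm\sigma^0$, it follows that $\|\bm u(\bm\sigma)\|<\rho$, $\bm\sigma>\bm0$ and $p_*>0$. The remaining columns of $\bm Z$ can then be set to zero. So $T$ is described near $\bm\sigma^0$ exactly by \eqref{eq:Psi}.

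Extending matrices on $\R^{2d+1}$ by zero, we obtain
\[
\bm\Psi(\bm\sigma^0)=\bm\Pi+\tfrac14(\bm I_{2d+1}-\bm\Pi)+\tfrac12\delta^2(\bm e\one^\top+\one\bm e^\top)+O(\delta^2)\,\bm e\bm e^\top .
\]
Both $\bm e$ and $\one$ are orthogonal to $L$. Hence, for small $\delta$, the matrix $\bm I-\bm\Psi(\bm\sigma^0)$ is positive semidefinite with kernel exactly $L$. Fix such a $\delta$.

For $\bm y\in L$ we have $\bm y^\top\bm\Psi(\bm\sigma)\bm y=\delta^{-2}\sum_l\sigma_ly_l^2$. Every feasible direction of $T$ at $\bm\sigma^0$ therefore lies in
\[
W=\Big\{\bm\beta\ \Big|\ \sum_l\beta_ly_l^2\leqslant0\text{ for all }\bm y\in L\Big\}.
\]
Conversely, suppose that these inequalities are strict for $\bm y\neq\bm0$. For small $t>0$, the matrix $\bm I-\bm\Psi(\bm\sigma^0+t\bm\beta)$ is bounded below by a positive multiple of $t$ on $L$, and by a positive constant on $L^\perp$. Its off-diagonal block is $O(t)$, so it is positive definite. Such directions are dense in $W$, as one sees by subtracting a small multiple of $\one$.

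The normal cone of $T$ at $\bm\sigma^0$ is thus the polar of $W$, namely the closed convex cone generated by the vectors $(y_l^2)_l$ with $\bm y\in L$. This is the image of the closed cone in (F4) under the linear isomorphism $f\mapsto\big(\binom{2d}{l}^2f(l)\big)_{l=0}^{2d}$. The normal cone is also a linear preimage of $\mathcal P_T$. Facts (F1), (F2) and (F4) give $\sxdeg(T)\geqslant d+1$, and \eqref{eq:transfer} finishes the proof.
\end{proof}

For $\gamma_1>0$, Theorems \ref{thm:upper} and \ref{thm:balls} and the original system \eqref{eq:sdp} place the worst-case block order between $\lfloor\min\{m,n\}/2\rfloor$ and $\min\{\kappa,n+1\}$ for all $m$ and $n$.

\section{Conclusion}\label{sec:end}

When the core sets contain the class mean, their number governs the block order needed for the SDP of GDRC SVM. One core set gives an exact SOCP with at most seven cones per class, so semidefinite constraints can be removed without PCA. For $m$ core sets and sufficiently many features, the worst-case order is exactly $2m$ when $\gamma_1<\eps\gamma_2$ and exactly $m+1$ otherwise. For Euclidean balls and $\gamma_1>0$, we have determined the worst-case order up to a constant factor, and its exact value remains open. The lower bounds concern exact descriptions of the feasible set and do not exclude approximations with smaller blocks. We have not measured the running times of the new formulations.

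\begin{thebibliography}{99}

\bibitem{Averkov} G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.}, 3, 2019. arXiv:1806.08656.

\bibitem{BDNT} D. Bertsimas, X. V. Doan, K. Natarajan and C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. \emph{Math. Oper. Res.}, 35, 2010.

\bibitem{Boman} E. G. Boman, D. Chen, O. Parekh and S. Toledo. On factor width and symmetric H-matrices. \emph{Linear Algebra Appl.}, 405, 2005.

\bibitem{PCA} J. Cheng, R. L.-Y. Chen, H. N. Najm, A. Pinar, C. Safta and J.-P. Watson. Distributionally robust optimization with principal component analysis. \emph{SIAM J. Optim.}, 28, 2018.

\bibitem{CV} C. Cortes and V. Vapnik. Support-vector networks. \emph{Mach. Learn.}, 20, 1995.

\bibitem{DY} E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. \emph{Oper. Res.}, 58, 2010.

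\bibitem{EOO} L. El Ghaoui, M. Oks and F. Oustry. Worst-case value-at-risk and robust portfolio optimization: a conic programming approach. \emph{Oper. Res.}, 51, 2003.

\bibitem{Fawzi} H. Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 175, 2019.

\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38, 2013.

\bibitem{GJSW} R. Grone, C. R. Johnson, E. M. S\'a and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.}, 58, 1984.

\bibitem{ODR} S. Jiang, J. Cheng, K. Pan and Z.-J. M. Shen. Optimized dimensionality reduction for moment-based distributionally robust optimization. arXiv:2305.03996, 2023.

\bibitem{MPM} G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya and M. I. Jordan. A robust minimax approach to classification. \emph{J. Mach. Learn. Res.}, 3, 2002.

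\bibitem{LBX0} Y. Li, C. Bao and W. Xing. Globalized distributionally robust optimization with multi core sets. arXiv:2403.08169, 2024.

\bibitem{LBX} Y. Li, C. Bao and W. Xing. Globalized distributionally robust chance-constrained support vector machine based on core sets. arXiv:2505.10024, 2025.

\bibitem{NT} K. Natarajan and C.-P. Teo. On reduced semidefinite programs for second order moment bounds with applications. \emph{Math. Program.}, 161, 2017.

\bibitem{PNM} D. Padmanabhan, K. Natarajan and K. Murthy. Exploiting partial correlations in distributionally robust optimization. \emph{Math. Program.}, 186, 2021.

\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Saunderson} J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.}, 30, 2020.

\bibitem{Sch} C. Scheiderer. Second-order cone representation for convex sets in the plane. \emph{SIAM J. Appl. Algebra Geom.}, 5, 2021. arXiv:2004.04196.

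\bibitem{SBS} P. K. Shivaswamy, C. Bhattacharyya and A. J. Smola. Second order cone programming approaches for handling missing and uncertain data. \emph{J. Mach. Learn. Res.}, 7, 2006.

\bibitem{ZJS} Y. Zhang, R. Jiang and S. Shen. Ambiguous chance-constrained binary programs under mean-covariance information. \emph{SIAM J. Optim.}, 28, 2018.

\end{thebibliography}
\end{document}
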